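\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\sols}{\mathcal S}
\newcommand{\subs}{\mathcal R}
\newcommand{\inst}{\mathcal I}

\title{Leximax Approximations, One Round at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximately leximax solution can be described by the guarantee it gives
to each group or by the procedure that selects it. Henzinger, Peale, Reingold,
and Shen formalized these descriptions as $\epsilon$-tradeoff leximax and
$\epsilon$-recursive leximax, and proved that they identify the same
solutions. We give a simpler proof of their theorem. It is a single induction
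on the number of groups, treats both directions at once, and uses no lemmas.
Beyond the definitions, it needs only the fact that the tradeoff guarantee is
preserved when competing solutions are deleted. The proof covers every
$\epsilon\geq 0$ and every set of solutions, finite or infinite.
\end{abstract}

\section{Introduction}

When one decision affects several groups, there is usually no option that is
best for all of them. The \emph{leximax} objective, also called leximin,
settles the conflict in favor of those who have least. It ranks solutions by
their smallest group utility, breaks ties by the second smallest, and continues
in this way. In practice these successive optimizations are solved with some
error, and an early error changes which solutions are available later. It is
therefore important to know what fairness guarantee is left at the end.

Henzinger, Peale, Reingold, and Shen~\cite{HPRS} answered this question exactly
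in their study of representative cohort selection. This paper gives a shorter
route to their answer. We describe the result and the idea of the proof in
Section~\ref{sec:overview}, and give the full argument in
Section~\ref{sec:equiv}.

\subsection{Two Approximations of Lexicographic Maximality}\label{sec:overview}

Sort the group utilities of each solution from smallest to largest. A solution
is \emph{$\epsilon$-tradeoff leximax} if every competitor that beats it by more
than $\epsilon$ in some position loses to it in an earlier position. It is
\emph{$\epsilon$-recursive leximax} if it can survive an elimination process
whose $i$th round keeps the solutions that are within some slack
$\alpha_i\leq\epsilon$ of the best remaining value in position $i$. The main
theorem of~\cite{HPRS} (Theorem~10 there) says that these properties are
equivalent.

The original proof is elementary, and it follows the whole process twice. In
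one direction, it builds a slack vector together with the sets of survivors,
and derives a contradiction at the first entry that exceeds $\epsilon$. In the
other, it introduces a solution-dependent slack and locates the first round in
which a given competitor is eliminated.

We look only at the first round. What is left after that round is an instance
with one objective fewer, on which the two properties agree by induction. The
tradeoff property can only become easier to satisfy when there are fewer
competitors. So the best first round for a solution $S$ eliminates everything
below $S$, and with this choice the two definitions say the same thing.

\subsection{Our Contributions}

The contributions of this paper are to the proofs; the results are due
to~\cite{HPRS}.
\begin{enumerate}
\item We prove that $\epsilon$-tradeoff and $\epsilon$-recursive leximax
coincide by one chain of four equivalences (Theorem~\ref{thm:main}). Two of
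them restate the definitions, one is the induction hypothesis, and one is a
set inclusion. The argument needs no explicit slack vector, no first failing
index, and no separate converse.
\item We show that removing the first round also gives a brief proof of the
other theorem of~\cite{HPRS}, which concerns significantly leximax solutions
(Theorem~\ref{thm:sig}).
\end{enumerate}

\subsection{Related Work}

Diana et al.~\cite{Diana} introduced a recursive notion of approximate
lexicographic fairness in which the slack may depend on the solution. The
recursive notion of~\cite{HPRS} strengthens it. In multicriteria optimization,
elimination with one slack per objective is known as the method of successive
concessions~\cite{PG}.

Two later papers relate the tradeoff guarantee to similar procedures. Hartman,
Hassidim, Aumann, and Segal-Halevi~\cite{HHAS} extend the guarantee to
multiplicative error. They show that it is met by an algorithm that fixes an
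approximately optimal threshold for each position in turn, which corresponds to
one direction of the equivalence. Abernethy, Schapire, and Syed~\cite{ASS}
study an algorithm that resets all of its constraints in each round to the
values of the latest iterate. In the proof of their Theorem~4, they
characterize its possible outputs by inequalities that amount to the tradeoff
condition.

We use none of these results, but we share ingredients with them. Describing a
round by its threshold is the viewpoint of~\cite{HHAS}. Using a solution's own
values as thresholds is the idea behind the slack vector of~\cite{HPRS}; it
also appears in~\cite{ASS}, and it is standard in the constraint method for
Pareto optimality~\cite{Miettinen}. What we add is the induction on the
equivalence itself, which reduces the argument to the choice of a single
threshold.

\section{The Leximax Objective}

Let $\sols$ be a set of solutions, let $G_1,\dots,G_m$ be groups, and let
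$u(S,G_j)\in[0,1]$ be the utility of solution $S$ for group $G_j$. The $i$th
smallest utility under $S$ is written $u(S,G_{[i]})$, and we abbreviate
\[
f_i(S):=u(S,G_{[i]}).
\]

\begin{definition}[Leximax]
For $v,w\in\R^m$, write $v\preceq w$ if $v=w$ or if $v_i<w_i$ at the first
index $i$ where they differ. A solution $S$ is \emph{leximax} if
$\langle f_i(T)\rangle_{i=1}^m\preceq\langle f_i(S)\rangle_{i=1}^m$ for all
$T\in\sols$.
\end{definition}

Sorting plays no further role. We therefore define an \emph{instance}
$\inst=(\sols;f_1,\dots,f_m)$ to be any set $\sols$ together with a list of
$m\geq0$ real-valued functions on it, each bounded above. We call these
functions \emph{objectives}.

\section{Approximations of the Leximax Objective}

Throughout this section, we fix $\epsilon\geq0$. We first recall the two
relaxations, which are Definitions~6 and~9 of~\cite{HPRS}, and then prove that
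they agree.

\subsection{Tradeoff and Recursive Approximations}

The first notion compares a solution with each competitor separately.

\begin{definition}[$\epsilon$-tradeoff leximax]\label{def:trade}
A solution $S\in\sols$ is \emph{$\epsilon$-tradeoff leximax} in $\inst$ if,
whenever $T\in\sols$ and $i$ satisfy $f_i(S)<f_i(T)-\epsilon$, some $j<i$ has
$f_j(S)>f_j(T)$. In contrapositive form, the requirement for each
$i=1,\dots,m$ is
\begin{equation}
f_i(T)-\epsilon\leq f_i(S)
\quad\text{for every $T\in\sols$ with $f_j(T)\geq f_j(S)$ for all $j<i$.}
\tag{$*_i$}
\end{equation}
\end{definition}

The second notion describes an inexact elimination process.

\begin{definition}[$\epsilon$-recursive leximax]\label{def:rec}
For a slack vector $\alpha\in\R_{\geq0}^m$, put $\sols_0^\alpha=\sols$ and
\[
\sols_i^\alpha=\Bigl\{T\in\sols_{i-1}^\alpha:\
f_i(T)\geq\sup_{\sols_{i-1}^\alpha}f_i-\alpha_i\Bigr\}
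\qquad(i=1,\dots,m).
\]
A solution $S$ is \emph{$\epsilon$-recursive leximax} in $\inst$ if
$S\in\sols_m^\alpha$ for some $\alpha\in[0,\epsilon]^m$.
\end{definition}

The definition in~\cite{HPRS} is written with maxima. Ours is the same whenever
those maxima exist, and using suprema spares us from assuming that they do.

\subsection{Equivalence of the Two Approximations}\label{sec:equiv}

\begin{theorem}[{\cite[Theorem~10]{HPRS}}]\label{thm:main}
In every instance $\inst=(\sols;f_1,\dots,f_m)$, a solution $S\in\sols$ is
$\epsilon$-recursive leximax if and only if it is $\epsilon$-tradeoff leximax.
\end{theorem}

\begin{proof}
We use induction on $m$. For $m=0$, every solution has both properties. For
$m\geq1$, let $M=\sup_{\sols}f_1$, and let
\[
\inst_t=\bigl(\{T\in\sols: f_1(T)\geq t\};\ f_2,\dots,f_m\bigr)
\]
be the instance left after cutting at threshold $t$. Then
\begin{align}
&\text{$S$ is $\epsilon$-recursive in $\inst$}\notag\\
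&\quad\iff\text{$S$ is $\epsilon$-recursive in $\inst_t$ for some $t$ with
  $M-\epsilon\leq t\leq f_1(S)$}\label{eq:one}\\
&\quad\iff\text{$S$ is $\epsilon$-tradeoff in $\inst_t$ for some $t$ with
  $M-\epsilon\leq t\leq f_1(S)$}\label{eq:two}\\
&\quad\iff\text{$S$ is $\epsilon$-tradeoff in $\inst_{f_1(S)}$, and
  $M-\epsilon\leq f_1(S)$}\label{eq:three}\\
&\quad\iff\text{$S$ is $\epsilon$-tradeoff in $\inst$.}\label{eq:four}
\end{align}
Step~\eqref{eq:one} separates the first round of Definition~\ref{def:rec} from
the rest, with $t=M-\alpha_1$. The two bounds on $t$ say that
$\alpha_1\leq\epsilon$ and that $S$ survives this round, and $\alpha_1\geq0$
follows from $t\leq f_1(S)\leq M$.
Step~\eqref{eq:two} is the induction hypothesis.
Step~\eqref{eq:three} holds because we may take $t=f_1(S)$: raising $t$ to this
value only deletes competitors $T$, and so only removes requirements from
Definition~\ref{def:trade}.
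In step~\eqref{eq:four}, the inequality $M-\epsilon\leq f_1(S)$ is $(*_1)$, and
the tradeoff property in $\inst_{f_1(S)}$ is $(*_2),\dots,(*_m)$.
\end{proof}

This completes the proof of the main theorem. The following example explains
why we pass to the tradeoff property before deleting competitors.

\begin{example}[Deleting a competitor can invalidate a slack
vector]\label{ex:delete}
Let $0<\epsilon\leq1/4$, and take three solutions with sorted utility vectors
\[
S_1=(2\epsilon,2\epsilon),\qquad S_2=(\epsilon,2\epsilon),\qquad
S_3=(0,4\epsilon).
\]
With slack $(\epsilon,\epsilon)$, the first round eliminates $S_3$, and $S_2$
survives both rounds. If we delete $S_1$ and keep the same slack, the first
threshold drops to $0$. Now $S_3$ reaches the second round, where it eliminates
$S_2$. The solution $S_2$ is still $\epsilon$-recursive leximax, but it needs a
different slack vector, such as $(0,0)$. The tradeoff property involves no
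slack vector that would have to be repaired.
\end{example}

\subsection{Significantly Leximax Solutions}

The solutions that survive with slack $(\epsilon,\dots,\epsilon)$ are called
\emph{$\epsilon$-significant recursive leximax}. Theorem~13 of~\cite{HPRS}
supports this choice of slack by showing that, among all
$\alpha\in[0,\epsilon]^m$, it lexicographically maximizes the vector
\[
v(\sols,\alpha):=\Bigl\langle\,\sup_{\sols_i^\alpha}f_i\Bigr\rangle_{i=1}^m,
\]
which is defined whenever $\sols_m^\alpha\neq\emptyset$. That theorem is the
case $\subs=\sols$, $\beta=(\epsilon,\dots,\epsilon)$ of the next statement.
Our proof uses the same set inclusion as the original one. Allowing the
solution set to vary lets us check it for the first round only.

\begin{theorem}\label{thm:sig}
Let $(\sols;f_1,\dots,f_m)$ be an instance, let $\subs\subseteq\sols$, and let
$0\leq\alpha_i\leq\beta_i$ for all $i$. If $\subs_m^\alpha$ and
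$\sols_m^\beta$ are nonempty, then $v(\subs,\alpha)\preceq v(\sols,\beta)$.
\end{theorem}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Every solution
eliminated in the first round has a smaller value of $f_1$ than every survivor.
The first entries of the two vectors are therefore
$\sup_{\subs}f_1\leq\sup_{\sols}f_1$. If this inequality is strict, we are
done. Otherwise $\alpha_1\leq\beta_1$ gives
$\subs_1^\alpha\subseteq\sols_1^\beta$. The induction hypothesis, applied to
these two sets with objectives $f_2,\dots,f_m$, then compares the remaining
entries.
\end{proof}

\section{Discussion and Future Work}

The proof of Theorem~\ref{thm:main} rests on the fact that a guarantee made
against each competitor separately is preserved when competitors are deleted.
The same fact limits which notions can have such a description. In
Example~\ref{ex:delete}, the solution $S_2$ is $\epsilon$-significant before
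$S_1$ is deleted and is not afterwards. Hence $\epsilon$-significance of $S$
cannot in general be expressed by requiring, for every $T$, some relation
between the utilities of $S$ and $T$ alone. This helps explain why the pairwise
version of significance considered in~\cite{HPRS} does not match the recursive
one. It would be interesting to find a natural fairness interpretation of
significance that compares more than two solutions at a time.

\end{document}
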